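# The Function-Evaluation Complexity of Nonconvex-Nonconcave Min-Max Optimisation under the Weak Minty Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many function values are needed to find an $\epsilon$-stationary point of a smooth min-max problem in $d$ variables under the weak Minty Variational Inequality (MVI) with parameter $\rho$. Let $L$ be the smoothness constant, let $R$ bound the distance to a weak MVI solution, and put $K=(LR/\epsilon)^2$. For every fixed $\rho L<2$, a deterministic method uses $O(d^2\log(1+K/d))$ values and needs no variance assumption. The zeroth-order extragradient theorem of Farzin et al. (2025) needs $O(\epsilon^{-4})$ values, bounded variance and $\rho L<1/8$.

We then prove that the new bound is optimal among all randomised algorithms with exact function values, even when $\rho=0$. It is optimal up to a constant in high dimension, and up to a factor $\log^3 d$ uniformly in the accuracy. At $\rho L=2$ the complexity becomes exponential in $d$.

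## 1 Introduction

Min-max problems from adversarial learning and robust control are often neither convex nor concave, and their objectives may be available only through a simulator. Finding a stationary point is intractable without further structure. A widely used structural assumption is the weak MVI of Diakonikolas et al. (2021).

Farzin et al. (2025) studied this assumption in the Zeroth-Order (ZO) setting. Their Theorem 1 shows that an extragradient method with Gaussian smoothing reaches a neighbourhood of stationarity, provided that $\rho<1/(8L)$ and the gradient estimator has variance at most $\sigma^2$ everywhere. With mini-batches, it reaches accuracy $\epsilon$ after $O(\sigma^2L^2R^2\epsilon^{-4})$ evaluations (their Theorem 2 and Corollary 4).

This paper identifies the largest tractable range of $\rho$ and, up to logarithms of the dimension, the optimal number of evaluations on that range.

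### 1.1 Contributions

We consider
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}f(x,y),\qquad d=n+m,\qquad K=(LR/\epsilon)^2,$$
and prove three results.

1. For every fixed $\rho L<2$, a deterministic algorithm finds an $\epsilon$-stationary point with $O(d^2\log(1+K/d))$ evaluations (Theorem 1). This is never more than $O(dL^2R^2\epsilon^{-2})$.
2. Every randomised algorithm needs $\Omega(d^2\log(1+K/d)/\log^3d)$ exact evaluations, already for $\rho=0$. When $K^3\le d/\log d$, the complexity is exactly $\Theta(dL^2R^2\epsilon^{-2})$ (Theorem 2).
3. For $\rho L\ge2$, at least $\frac12(\sqrt K/33)^{d-1}-1$ evaluations are needed (Theorem 3).

The algorithm combines known ingredients with a sharper volume count. The main new work is the lower bound, which must hide information from arbitrary real-valued queries while satisfying the MVI at every point of the space.

### 1.2 Related work

**Weak Minty problems:** In the normalisation (1) below, Alacaoglu et al. (2024) reached the range $\rho<2/L$ with first-order information. Pethick et al. (2025) obtained $O(K)$ gradient calls on this range, using the halfspace projections of Solodov and Svaiter (1999). They also showed that the range is tight for the relaxed proximal point method. Finite differences turn their result into an $O(dK)$ bound on function values, and our inner loop follows their approach. Theorem 3 shows that the range is tight for every algorithm.

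**Cutting planes:** Anagnostides et al. (2025) combined extragradient cuts with the ellipsoid method under the MVI. Soleymani et al. (2026) used resolvent cuts and obtained a number of resolvent calls nearly linear in $d$. Both papers work on compact domains and also treat a gap-based weak MVI. We take the idea of cuts with a positive margin from them. Our volume count gives the factor $\log(1+K/d)$, which interpolates between the extragradient and cutting-plane rates.

**Lower bounds from exact values:** Kerger (2026) and Zhang et al. (2026) proved nearly quadratic lower bounds for nonsmooth convex minimisation. These bounds stop growing with the accuracy at about $d^2$. Dorn et al. (2026) proved $\Omega(d\min\{d,\sqrt{LR^2/\varepsilon}\})$ for objective error $\varepsilon$ on convex quadratics, with extensions to convex-concave problems. They also proved a separate $\Omega(d\log(1/\varepsilon))$ bound. Convex-concave instances cannot give the rate $dK$, since $O(\sqrt K)$ gradients suffice for them (Yoon and Ryu, 2021).

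For general nonconvex minimisation, lower bounds with a factor $d$ are studied by Xia and Yuan (2026) and Peng et al. (2026). The latter show that chains requiring $\Omega(dT)$ values deterministically can be solved with $\widetilde O(d\sqrt T)$ values by randomisation. We know of no earlier bound of order $dK$ or $d^2\log K$ for randomised algorithms under the MVI.

**Origins of the technique:** We use randomly rotated zero-chains as in Carmon et al. (2020). Coupling a chain to a hidden matrix, so that an algorithm must find many independent vectors near its kernel, is an idea from the memory lower bounds of Marsden et al. (2022). Our determinant estimate resembles the eluder-dimension bound of Russo and Van Roy (2013). Nesting instances to gain a factor $\log(1/\epsilon)$ also appears in Dorn et al. (2026).

**Outline:** Section 2 gives the model and the algorithm. Section 3 states the results, and Section 4 lists what remains open. Lemmas are proved in Appendix A and theorems in Appendix B.

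**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The closed ball of radius $r$ about the origin is $\mathbb B(r)$, and $t_+=\max\{t,0\}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. A function is $C$-smooth if its gradient is $C$-Lipschitz.

## 2 Preliminaries, Problem of Interest, and Algorithm

### 2.1 Preliminaries and Problem of Interest

Let $n,m\ge1$, $z=(x,y)$ and $F(z)=(\nabla_xf(z),-\nabla_yf(z))$. A point $z$ is *$\epsilon$-stationary* if $\|F(z)\|\le\epsilon$. We place the initial point at the origin.

**Definition 1 (Weak MVI class).** The class $\mathcal F(L,R,\rho)$ consists of the $L$-smooth functions $f$ for which some $z^*\in\mathbb B(R)$ satisfies
$$\langle F(z),z-z^*\rangle+\frac\rho2\|F(z)\|^2\ge0\qquad\text{for all }z\in\mathbb R^d.\tag{1}$$

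The case $\rho=0$ is the MVI. The block-weighted norms of Farzin et al. (2025) reduce to this setting under the change of variables $z\mapsto B^{1/2}z$.

A ZO algorithm knows $n,m,L,R,\rho,\epsilon$ and receives the exact value of $f$ at each point it queries. Its queries and output are arbitrary measurable functions of a random seed and the earlier answers.

**Problem 1.** Determine the least budget $\mathsf N$ with which some ZO algorithm outputs an $\epsilon$-stationary point with probability at least $1/2$, for every $f\in\mathcal F(L,R,\rho)$.

### 2.2 A Zeroth-Order Extragradient Algorithm with Cuts

For $\rho<2/L$, set
$$\gamma=1-\frac{\rho L}2,\quad \eta=\frac{1-\gamma/2}{L},\quad J=\Big\lceil\frac2\gamma\log\frac{32}\gamma\Big\rceil,\quad \delta=\frac{\gamma\epsilon}{16L},\quad \xi=\min\Big\{\frac{\gamma^2\epsilon}{128},\frac{\delta\epsilon}{12R}\Big\}.$$
Let $\widetilde F$ estimate $F$ by forward differences along the coordinates, with step $\mu=2\xi/(L\sqrt d)$. One estimate costs $d+1$ values. Each coordinate has error at most $L\mu/2$, so $\|\widetilde F-F\|\le\xi$ everywhere.

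**Algorithm 1.** Start with $z_0=0$ and $P_0=\mathbb B(2R)$. For $k=0,1,\dots$:

1. Set $w_0=z_k$ and $w_{i+1}=z_k-\eta\widetilde F(w_i)$ for $0\le i<J$. Put $\hat z_k=w_J$.
2. If $\|\widetilde F(\hat z_k)\|\le3\epsilon/4$, return $\hat z_k$. Otherwise set $u_k=\widetilde F(\hat z_k)/\|\widetilde F(\hat z_k)\|$.
3. If $R^2\le d\delta^2$, set $z_{k+1}=z_k-\delta u_k$. Otherwise set $P_{k+1}=\{z\in P_k:\langle u_k,z-z_k\rangle\le0\}$ and let $z_{k+1}$ be its centroid.

We count function evaluations only. The arithmetic cost of computing centroids is not included.

## 3 Main Results

### 3.1 Upper Bound

Every iteration that does not stop separates $z_k$ from $z^*$ with a fixed margin.

**Lemma 1.** Let $f\in\mathcal F(L,R,\rho)$ with $\rho<2/L$, and suppose $\|z_k-z^*\|\le3R$. Then iteration $k$ either returns an $\epsilon$-stationary point or satisfies $\langle u_k,z_k-z^*\rangle\ge\delta$.

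**Theorem 1.** Let $0\le\rho<2/L$ and $K\ge1$. For every $f\in\mathcal F(L,R,\rho)$, Algorithm 1 returns an $\epsilon$-stationary point after at most
$$C\,\frac{\log(2/\gamma)}{\gamma}\;d^2\log\Big(1+\frac{K}{\gamma^2d}\Big)$$
function evaluations.

The proof is in Appendix B. On the range $\rho<1/(8L)$ of the earlier theorem we have $\gamma>15/16$, so all constants there are absolute.

**Remark 1.** Dropping the variance assumption enlarges the class substantially. The Gaussian estimator has the form $G_\mu=\Delta u$, with $\Delta$ scalar and $u$ standard Gaussian. Its mean is the smoothed operator $F_\mu$. For a unit vector $e$, Cauchy–Schwarz gives
$$\langle F_\mu,e\rangle^2\le\mathbb E\|G_\mu\|^2\;\mathbb E\frac{\langle u,e\rangle^2}{\|u\|^2}=\frac1d\,\mathbb E\|G_\mu\|^2 .$$
A uniform variance bound therefore satisfies $\sigma^2\ge(d-1)\sup_z\|F_\mu(z)\|^2$. No such bound exists even for $f(x,y)=xy$.

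### 3.2 Lower Bound

**Theorem 2.** There are absolute constants $c,C>0$ such that, for all $d\ge C$, $K\ge C$ and $\rho\ge0$,
$$\mathsf N\ \ge\ \frac{c\,d^2\log(1+K/d)}{\log^3d}.$$
Moreover, $\mathsf N\ge c\,dK/\log d$ if $K\le d/\log d$, and $\mathsf N\ge c\,dK$ if $K^3\le d/\log d$.

The gap between Theorems 1 and 2 thus does not grow as $\epsilon\to0$. We now describe the hard functions, which depend only on the larger block of variables.

Fix $a=10^{-5}$ and five scalar functions. The first has a Lipschitz derivative, and the others are $C^\infty$.

- $\psi(s)=(s-1)^2$ for $s\ge\frac12$. Its derivative is $0$ on $[-\frac18,\frac18]$, nonpositive on $[-\frac14,\frac14]$, and $-1$ on the rest of $(-\infty,\frac12]$.
- $\chi:\mathbb R\to[0,\frac18]$ is supported in $(-\frac12,\frac12)$. It satisfies $|\chi'|\le\frac12$ everywhere and $\chi'>0$ on $[-\frac14,\frac14]$.
- $\Theta$ is convex, vanishes on $(-\infty,a]$, and has $\Theta'=1$ on $[2a,\infty)$.
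- $\omega$ is nonincreasing, equals $1$ on $(-\infty,2a]$, and vanishes on $[3a,\infty)$.
- $\nu$ is nonincreasing, equals $1$ on $(-\infty,3]$, and vanishes on $[4,\infty)$.

**Definition 2 (Admissible triple).** Let $T\ge1$, $D=2\sqrt T$ and $k+T\le n$. Let $A\in\mathbb R^{k\times n}$, $G=[g_1,\dots,g_T]\in\mathbb R^{n\times T}$ and $\zeta:\mathbb R^n\to\mathbb R$. The triple $(A,G,\zeta)$ is *admissible* if:

- all $k+T$ singular values of $[A^\top\ G]$ lie in $[\frac12,2]$;
- $\zeta$ is $2$-smooth, $\zeta(0)=0$, and $\|\nabla\zeta\|\le a/(10D)$ on $\mathbb B(4D)$.

With a sufficiently large absolute constant $M$, define
$$s_i=\langle g_i,x\rangle,\qquad q=\|Ax\|^2+\zeta(x),\qquad E_j=\Theta(q)+\sum_{i<j}\psi(s_i),$$
$$h=E_{T+1}-\sum_{j=1}^T\omega(E_j)\chi(s_j),\qquad \varphi(x)=\nu(\|x\|/D)\,h(x)+M(\|x\|-2D)_+^2.\tag{2}$$

While $s_j$ is small, the direction $g_j$ enters the chain only where $E_j<3a$. To reach that region, a query must solve the earlier equations $s_i=1$ approximately and lie near $\ker A$. The kernel requirement makes each link expensive. It is compatible with the MVI because the solution also lies in $\ker A$.

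**Lemma 2.** For every admissible triple there is $p\in\mathbb B(D)$ such that:

1. $\varphi$ is $C$-smooth and $\varphi\ge0=\varphi(p)$.
2. $\langle\nabla\varphi(x),x-p\rangle\ge0$ for all $x$.
3. If $\varphi(x)\ge a$, then $\|\nabla\varphi(x)\|\ge c$ and $\langle\nabla\varphi(x),x-p\rangle\ge c\|x-p\|^2/D^2$.
4. If $\varphi(x)<3a$, then $\|x\|\le3D$ and $E_{T+1}(x)<3a$.

**Lemma 3.** There is an absolute constant $c_1>0$ with the following property for all sufficiently large $n$. Suppose that either

- (a) $1\le T\le c_1n/\log n$ and $N_0=c_1nT/\log n$, or
- (b) $1\le T\le c_1(n/\log n)^{1/3}$ and $N_0=c_1nT$.

Then there is a distribution on admissible triples under which every deterministic algorithm making at most $N_0$ evaluations of $\varphi$ sees a value below $3a$ with probability at most $1/10$.

Both lemmas are proved in Appendix A. They give Theorem 2 when $K$ is at most polynomial in $d$. For larger $K$, Appendix B nests independent copies of (2).

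### 3.3 The Range of $\rho$ Is Maximal

**Theorem 3.** If $\rho\ge2/L$, then
$$\mathsf N\ge\tfrac12\big(\sqrt K/33\big)^{d-1}-1.$$
The bound remains valid if $F(z^*)=0$ is promised and the oracle also returns gradients.

The proof, in Appendix B, hides the only stationary point in a thin cylinder.

## 4 Conclusion and Future Research Directions

For fixed $\rho L<2$, the number of function values needed for smooth unconstrained min-max optimisation under the weak MVI is $d^2\log(1+K/d)$, up to a factor $O(\log^3d)$. In high dimension it is $\Theta(dK)$. From $\rho L=2$ onwards it is exponential in $d$.

We have not removed the logarithmic gap outside the high-dimensional regime, and we have not optimised the dependence on $\gamma$. Noisy values, constraints and non-differentiable objectives are natural next cases.

## A Complementary Facts and Proofs of Lemmas

We use the following standard results.

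**(F1)** A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960).

**(F2)** If $U$ has $d$ linearly independent columns, then $\operatorname{vol}\{w:\|Uw\|_\infty\le1\}\ge2^d\det(U^\top U)^{-1/2}$ (Vaaler, 1979).

**(F3)** For $r\le n$, all singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F4)** If $g$ is $\mathcal N(0,I_r/r)$ or uniform on the unit sphere of $\mathbb R^r$, then $\Pr(|\langle g,x\rangle|>\theta)\le2\exp(-r\theta^2/(2\|x\|^2))$ (see Ball, 1997).

**(F5)** Let $g$ be rotation invariant. Let $b_1,\dots,b_r$ be orthonormal, with each $b_t$ determined by the numbers $\langle g,b_i\rangle$, $i<t$. Then $(\langle g,b_t\rangle)_{t\le r}$ has the law of the first $r$ coordinates of $g$. This follows by induction: given the earlier measurements, the component of $g$ orthogonal to $b_1,\dots,b_{t-1}$ is rotation invariant in that complement.

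### Proof of Lemma 1

Write $w=\hat z_k$. Since $\xi\le\epsilon/4$, a returned point is $\epsilon$-stationary. If the iteration does not stop, then $\|F(w)\|\ge\epsilon/2$.

The map $v\mapsto z_k-\eta F(v)$ is a contraction with factor $1-\gamma/2$. Let $\bar w$ be its fixed point and $\Delta=\|w-\bar w\|$. Summing the errors of the inner loop gives
$$\Delta\le\frac\gamma{32}\|z_k-\bar w\|+\frac{2\eta\xi}\gamma,\qquad \|z_k-\bar w\|=\eta\|F(\bar w)\|\le\frac{\|F(w)\|}L+\Delta .$$
Hence $L\Delta\le\frac\gamma{16}\|F(w)\|+4\xi/\gamma\le\frac\gamma8\|F(w)\|$.

The residual $e=z_k-w-\eta F(w)$ satisfies $\|e\|\le2\Delta$. By (1) and $\eta-\rho/2=\gamma/(2L)$,
$$\langle F(w),z_k-z^*\rangle\ge\frac\gamma{2L}\|F(w)\|^2-\|e\|\,\|F(w)\|\ge\frac\gamma{4L}\|F(w)\|^2\ge2\delta\|F(w)\|.$$
Finally, $u_k$ is within $2\xi/\|F(w)\|\le\delta/(3R)$ of $F(w)/\|F(w)\|$. Since $\|z_k-z^*\|\le3R$, the claim follows. ∎

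### Proof of Lemma 2

Let $p$ be the minimum-norm solution of $Ap=0$, $G^\top p=\mathbf 1$. Admissibility gives $\|p\|\le2\sqrt T=D$. Steps 1 and 2 take place in $\mathbb B(4D)$, where $|\zeta|\le0.4a$.

**Step 1: smoothness.** We have $\Theta(t)\ge t-2a$, and $\psi\ge\frac14$ on $(-\infty,\frac12]$. Therefore
$$E_j\le3a\quad\Longrightarrow\quad\|Ax\|^2\le6a,\qquad s_i>\tfrac12\ \ (i<j),\qquad\sum_{i<j}(s_i-1)^2\le3a.\tag{3}$$

The function $q$ is $C$-smooth, and $\|\nabla q\|\le C$ wherever $q\le5a$. This includes all points with $\Theta''(q)\ne0$. Since $\|G\|\le2$, each $E_j$ is $C$-smooth. By (3), $\|\nabla E_j\|\le C$ wherever $E_j\le3a$. Thus each product $\omega(E_j)\chi(s_j)$ is $C$-smooth.

The $j$th product is supported in $\{E_j\le3a,\ |s_j|\le\frac12\}$. By (3), these closed sets are pairwise disjoint. So $h$ is $C$-smooth, with a constant independent of $T$.

Where some product is nonzero, $h\ge\frac14-\frac18$. Elsewhere $h=E_{T+1}$. It follows that $h\ge0=h(p)$, and hence $\|\nabla h\|\le CD$ and $h\le CD^2$. Consequently $\nu(\|x\|/D)h(x)$ is $C$-smooth on $\mathbb R^n$, and its gradient has norm at most $CD$. Claims 1 and 4 follow.

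**Step 2: the gradient of $h$.** Put $\beta_i=1-\sum_{j>i}\omega'(E_j)\chi(s_j)\ge1$ for $0\le i\le T$. Then
$$\nabla h=b\,(2A^\top Ax+\nabla\zeta)+Gv,\qquad b=\beta_0\Theta'(q),\qquad v_i=\beta_i\psi'(s_i)-\omega(E_i)\chi'(s_i).$$
If $s_i\ge\frac12$, then $v_i=2\beta_i(s_i-1)$. If $s_i<\frac12$, the definitions of $\psi$ and $\chi$ give $v_i\le-c\,\omega(E_i)$. In both cases $v_i(s_i-1)\ge0$.

If $b>0$, then $\|Ax\|^2\ge0.6a$. In that case $|\langle\nabla\zeta,x-p\rangle|\le a/2\le\|Ax\|^2$ and $\|\nabla\zeta\|\le\|Ax\|/2$. Using the singular value bound for the second inequality, we obtain
$$\langle\nabla h,x-p\rangle\ge b\|Ax\|^2+\sum_iv_i(s_i-1)\ge0,\qquad\|\nabla h\|\ge\tfrac14\big(4b^2\|Ax\|^2+\|v\|^2\big)^{1/2}.\tag{4}$$

Suppose $h\ge a/2$. Let $j$ be the first index with $s_j<\frac12$, or $j=T+1$ if there is none. One of three cases holds.

- $E_j<a/2$. Then $j\le T$, because $E_{T+1}\ge h$. Also $\omega(E_j)=1$, so $v_j\le-c$.
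- $\Theta(q)\ge a/4$. Then convexity gives $b\ge\Theta'(q)\ge\frac14$.
- $\sum_{i<j}(s_i-1)^2\ge a/4$.

In each case both lower bounds in (4) are at least $c$.

**Step 3: the radial term.** Let $\|x\|\le3D$ and $\lambda=2M(\|x\|-2D)_+$. Then $\nabla\varphi=\nabla h+\lambda x/\|x\|$ and $\|x-p\|\le4D$. Hence
$$\langle\nabla\varphi,x-p\rangle\ge\langle\nabla h,x-p\rangle+\lambda D,\qquad\|\nabla\varphi\|\ge\max\{\lambda/4,\ \|\nabla h\|-\lambda\}.$$
If $\varphi\ge a$, then $h\ge a/2$ or $\lambda\ge c$. Claims 2 and 3 follow in this region.

For $\|x\|\ge3D$ and $M$ large enough,
$$\langle\nabla\varphi,x-p\rangle\ge2M(\|x\|-2D)(\|x\|-D)-CD\|x-p\|\ge\|x-p\|^2 .$$
Since $\|x-p\|\ge2D$, both claims hold here too. ∎

### Proof of Lemma 3

**Step 1: the distributions.** In case (a), take $k=\lfloor n/32\rfloor$ and give $A,G$ independent $\mathcal N(0,1/n)$ entries. Let $\zeta(x)=n^{-2}x^\top\Xi x$, where $\Xi$ is an independent $n\times n$ standard Gaussian matrix. By (F3), with probability at least $0.99$ the singular value condition holds and $\|\Xi\|\le3\sqrt n$. Call this event $\mathcal G$. On $\mathcal G$ the triple is admissible for large $n$, because $D^2\le n$. Put $\theta=\frac18$.

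In case (b), let $[A^\top\ G]$ be a uniformly random orthogonal matrix. Put
$$\theta=\frac a{40T},\qquad\zeta=\sum_i\big[s_i^2-(|s_i|-\theta)_+^2\big],\qquad\text{so that}\qquad q=\|x\|^2-\sum_i(|s_i|-\theta)_+^2 .$$
Here $\zeta$ is $2$-smooth and $\|\nabla\zeta\|\le2\theta\sqrt T=a/(10D)$. The triple is always admissible, and we let $\mathcal G$ be the sure event.

We show that, with probability at most $0.05$, the event $\mathcal G$ holds and a value below $3a$ is seen. Conditioning on $\mathcal G$ then proves the lemma. Values outside $\mathbb B(4D)$ are known in advance, so we may assume that all $N=\lfloor N_0\rfloor\le n^2$ queries lie in that ball.

**Step 2: a truncated oracle.** The value $\varphi(x)$ is a fixed function of $\|x\|,q,s_1,\dots,s_T$. In case (b), $q$ is itself a fixed function of the other quantities. A superscript $[j]$ means that $s_{j+1},\dots,s_T$ are replaced by zero in these formulas.

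The truncated oracle keeps a counter $j$, initially $0$. On a query $x$ with $E^{[j]}_{j+1}(x)<3a$, it records $x^{(j+1)}=x$ and increases the counter by one. If the counter reaches $T+1$, the run is *complete* and stops. Otherwise the oracle answers each query with $\varphi^{[j]}(x)$, using the updated counter.

A *leak* occurs if some query $x$ arrives at counter $j$ and has $|\langle g_i,x\rangle|>\theta$ for some $i>j$. The event that a given query arrives at counter $j$, and the query itself on that event, are determined by $g_1,\dots,g_j$, together with $A,\Xi$ in case (a). Given these variables, each later $g_i$ is either Gaussian or uniform on the unit sphere of a subspace of dimension at least $n/2$. Since $\|x\|^2\le64T$, (F4) gives
$$\Pr(\text{leak})\le2NT\exp\big(-n\theta^2/(256T)\big)\le0.01$$
when $c_1$ is small enough.

Suppose there is no leak. Truncation then changes neither $q$ nor any $\psi(s_i)$, so it changes no $E_i$. Let $j$ be the updated counter and $i>j$.

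- If the counter did not increase, then $E_i\ge E_{j+1}\ge3a$.
- If it increased, then $|s_j|\le\theta$, so $E_i\ge\psi(s_j)\ge\frac14$.

Either way $\omega(E_i)=0$, and the truncated answer equals the true answer.

By Lemma 2 and (3), a value below $3a$ requires $E_{T+1}<3a$ and $s_T>\frac12$. Without a leak, such a query arrives at counter $T$ and completes the run. It remains to prove
$$\Pr(\mathcal G,\ \text{no leak},\ \text{complete})\le0.04.\tag{5}$$

**Step 3: case (a).** On the event in (5), let $Z\in\mathbb R^{n\times T}$ have columns $x^{(T+1)}-x^{(j)}$ for $1\le j\le T$. By (3),
$$\|AZ\|_F^2\le24aT.\tag{6}$$

Write $G^\top Z=H_0+H_1$, with $H_0$ lower triangular and $H_1$ strictly upper triangular. Again by (3), $\|H_1\|_F^2\le12aT$. Since there is no leak, each diagonal entry of $H_0$ is at least $1-\sqrt{3a}-\frac18\ge\frac12$. Minkowski's determinant inequality gives
$$\det(I+H_0^\top H_0)^{1/T}\ge1+\det(H_0^\top H_0)^{1/T}\ge\tfrac54.$$
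Also $H_0^\top H_0\preceq8Z^\top Z+2H_1^\top H_1$. For $X,Y\succeq0$ we have $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$. Hence
$$\log\det(I+8Z^\top Z)\ge T\big(\log\tfrac54-24a\big)\ge T/5.\tag{7}$$

Now consider a *fixed* matrix $Z$ satisfying (7). Gaussian integration gives
$$\mathbb E\exp(-4n\|AZ\|_F^2)=\det(I+8Z^\top Z)^{-k/2}\le e^{-kT/10}.$$
Since $k\ge n/40$, Markov's inequality yields
$$\Pr{}_A\big(\|AZ\|_F^2\le24aT\big)\le e^{96anT-kT/10}\le e^{-nT/1000}.\tag{8}$$

To handle adaptivity, condition on $G$. The truncated run is then determined by the numbers
$$q(x_t)=\langle A^\top A+n^{-2}\Xi,\ x_tx_t^\top\rangle,$$
where $x_t$ is the $t$th query. Apply Gram–Schmidt to the matrices $x_tx_t^\top$ to obtain Frobenius-orthonormal matrices $B_1,\dots,B_N$. If a query adds no new direction, or the run has stopped, choose the next direction by a fixed rule.

Set $Y_t=\langle A^\top A+n^{-2}\Xi,B_t\rangle$. Each $B_t$ is determined by $Y_1,\dots,Y_{t-1}$, and $Y$ determines the whole run. By (F5), given $A$ and the earlier observations, $Y_t$ is Gaussian with standard deviation $n^{-2}$. The conditional density of $Y$ given $A$ is therefore at most $(n^2/\sqrt{2\pi})^N$.

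On $\mathcal G$ we have $|Y_t|\le\|A^\top A+n^{-2}\Xi\|_F\le5\sqrt n$. Let $S$ be the set of $y\in[-5\sqrt n,5\sqrt n]^N$ that describe a complete run whose matrix $Z(y)$ satisfies (7). By (6), Fubini's theorem and (8), the probability in (5), given $G$, is at most
$$\int_S\Big(\frac{n^2}{\sqrt{2\pi}}\Big)^N\Pr{}_A\big(\|AZ(y)\|_F^2\le24aT\big)\,dy\le(4n^{5/2})^Ne^{-nT/1000}.$$
This is below $0.04$ for $N\le c_1nT/\log n$, with $c_1$ small and $n$ large.

**Step 4: case (b).** Let $r=\lfloor n/200\rfloor$. Call $j\in\{1,\dots,T\}$ *short* if $x^{(j+1)}$ occurs among the $r$ queries beginning with $x^{(j)}$.

Condition on $g_1,\dots,g_{j-1}$. These vectors determine whether and when $x^{(j)}$ occurs. The vector $g_j$ is uniform on the unit sphere of their orthogonal complement $V$, and $\dim V\ge n/2$. Until $x^{(j+1)}$ is queried, the run depends on $g_j$ only through its inner products with the queries.

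Take the $V$-components of the first $r$ queries from $x^{(j)}$ onwards, stopping at $x^{(j+1)}$ if it comes earlier. By (F5), the projection of $g_j$ onto their span has expected squared norm at most $2r/n$.

Let $w$ be the $V$-component of $x^{(j+1)}$. The inequality $E^{[j]}_{j+1}<3a$ gives $s_j>\frac12$ and $\|w\|^2-s_j^2\le q^{[j]}\le5a$. Hence $\langle g_j,w\rangle^2\ge\|w\|^2/2$. By Markov's inequality, $j$ is short with probability at most $4r/n\le1/50$.

A second application of Markov's inequality shows that, with probability at least $0.96$, fewer than $T/2$ indices are short. On that event a complete run needs more than $rT/2>N_0$ queries. This proves (5). ∎

## B Proofs of Theorems

### Proof of Theorem 1

Put $\Lambda=R^2/(d\delta^2)=256K/(\gamma^2d)$, and suppose that the first $k$ iterations do not stop.

If $\Lambda\le1$, Lemma 1 gives inductively $\|z_{i+1}-z^*\|^2\le\|z_i-z^*\|^2-\delta^2$. Hence $k\le d\Lambda$.

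If $\Lambda>1$, all centroids lie in $\mathbb B(2R)$, so Lemma 1 applies. Define
$$S=\{w:\|w\|_\infty\le\delta,\ \ |\langle u_i,w\rangle|\le\delta\text{ for all }i<k\}.$$
Lemma 1 and $\delta\sqrt d<R$ imply $z^*+S\subset P_k$. The arithmetic-geometric mean inequality gives $\det(I+\sum_{i<k}u_iu_i^\top)\le(1+k/d)^d$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. By (F1) and (F2),
$$(2\delta)^d(1+k/d)^{-d/2}\le\operatorname{vol}P_k\le(1-1/e)^k(2R)^d(2\pi e/d)^{d/2}.$$
With $t=k/d$, this implies
$$0.45\,t\le\tfrac12\log(1+t)+1.42+\tfrac12\log\Lambda.$$
Since $\frac12\log(1+t)\le0.25\,t+0.1$, we get $k\le d(8+3\log\Lambda)$.

In both cases the algorithm stops within $Cd\log(1+K/(\gamma^2d))$ iterations. Each iteration uses $(J+1)(d+1)$ values. ∎

### Proof of Theorem 2

It suffices to treat $\rho=0$. Assume $n\ge m$, so that $n\ge d/2$. If $m>n$, use the negative of the same construction in the variable $y$.

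Suppose $\Phi:\mathbb R^n\to\mathbb R$ is $C_1$-smooth and satisfies the MVI at a point of $\mathbb B(2D)$. Then
$$f(x,y)=\frac{LR^2}{4C_1D^2}\,\Phi(2Dx/R)$$
belongs to $\mathcal F(L,R,0)$. Its $\epsilon$-stationary points correspond to the points with
$$\|\nabla\Phi\|\le2C_1D/\sqrt K.\tag{9}$$
We count the output as one more query. By averaging over the seed, it suffices to bound the success probability of deterministic algorithms on a random $\Phi$.

**Step 1: one chain.** Take $\Phi=\varphi$ and $T\le c_2K$, where $c_2$ is a small absolute constant. By Lemma 2, (9) forces $\varphi<a$. Choose $T$ as large as this restriction and each case of Lemma 3 allow. We obtain
$$\mathsf N\ge\frac{c\,d}{\log d}\min\Big\{K,\frac d{\log d}\Big\},\qquad\mathsf N\ge c\,d\min\Big\{K,\Big(\frac d{\log d}\Big)^{1/3}\Big\}.$$
These give the last two claims. They also give the first claim when $K\le n^{10}$, because then $d\log(1+K/d)\le C\min\{K,d\log d\}$.

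**Step 2: nested chains.** Let $K>n^{10}$, and put
$$\ell=\Big\lfloor\frac{\log K}{10\log n}\Big\rfloor,\qquad T=\lfloor c_1n/\log n\rfloor.$$
Note that $D^2\le n$. Draw $\varphi_1,\dots,\varphi_\ell$ independently from Lemma 3(a), with corresponding points $p_1,\dots,p_\ell$.

Start from $\Phi_{\ell+1}(x)=\|x\|^2$ and $o_{\ell+1}=0$. For $l=\ell,\dots,1$, define
$$\Psi_l(x)=n^{-6}\Phi_{l+1}\big(n^2(x-p_l)\big),\qquad\Phi_l=\Theta(\varphi_l)+1-\omega(\varphi_l)(1-\Psi_l),\qquad o_l=p_l+n^{-2}o_{l+1}.$$
Then $\|o_l\|\le2D$ and $\|o_l-p_l\|\le2n^{-3/2}$.

We prove the following by downward induction, for an absolute constant $C_1$ and large $n$. The function $\Phi_l$ is $C_1$-smooth, its value and gradient vanish at $o_l$, and
$$\langle\nabla\Phi_l(x),x-o_l\rangle\ge n^{-2(\ell+1-l)}\|x-o_l\|^2\qquad\text{for all }x.\tag{10}$$

The case $l=\ell+1$ is clear. Assume the claim for $l+1$. Then $\Psi_l$ is $C_1n^{-2}$-smooth, and its value and gradient vanish at $o_l$. For large $n$, its value, gradient norm and smoothness constant are therefore at most $1$ in absolute value on $\mathbb B(4D)$.

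Since $\varphi_l\ge0$ is $C$-smooth, $\|\nabla\varphi_l\|\le C$ wherever $\varphi_l\le3a$. Thus $\Theta(\varphi_l)$ and $\omega(\varphi_l)$ are $C$-smooth. The latter has bounded gradient and is supported in $\mathbb B(3D)$. So $\Phi_l$ is smooth with an absolute constant that does not involve $C_1$ or $l$. Choose $C_1\ge2$ at least this large. Near $o_l$ we have $\varphi_l<a$, so $\Phi_l=\Psi_l$ there.

To prove (10), differentiate:
$$\nabla\Phi_l=\big[\Theta'(\varphi_l)-\omega'(\varphi_l)(1-\Psi_l)\big]\nabla\varphi_l+\omega(\varphi_l)\nabla\Psi_l.$$
The bracket is at least $\Theta'(\varphi_l)\ge0$, and it vanishes where $\varphi_l<a$. Where $\varphi_l\ge a$, Lemma 2 gives $\|x-p_l\|\ge c$ and
$$\langle\nabla\varphi_l,x-o_l\rangle\ge\frac cn\|x-p_l\|^2-Cn^{-3/2}\|x-p_l\|\ge n^{-2}\|x-o_l\|^2.$$
The induction hypothesis gives $\langle\nabla\Psi_l,x-o_l\rangle\ge n^{-2(\ell+1-l)}\|x-o_l\|^2$. At every point, either $\Theta'(\varphi_l)=1$ or $\omega(\varphi_l)=1$. This proves (10). In particular, $\Phi=\Phi_1$ satisfies the MVI at $o_1$.

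**Step 3: counting queries.** For a point $x$, put $x_1=x$ and $x_{l+1}=n^2(x_l-p_l)$. Say that $x$ *clears level $l$* if $\varphi_i(x_i)<3a$ for all $i\le l$.

Since $K\ge n^{10\ell}$, condition (9) implies $\|\nabla\Phi_1(x)\|\le n^{-4\ell}$. By (10), $\|x-o_1\|\le n^{-2\ell}$. As $x_l-o_l=n^{2(l-1)}(x-o_1)$, we get $\|x_l-p_l\|\le3n^{-3/2}$ for every $l\le\ell$. A successful output therefore clears level $\ell$.

Let $t_0=1$, and let $t_l$ be the index of the first query that clears level $l$, or $\infty$ if there is none. Condition on the first $l-1$ triples. They determine all queries up to and including query $t_{l-1}$. From then until query $t_l$, each answer is determined by one value of $\varphi_l$, because $\Phi_l=\Theta(\varphi_l)+1$ wherever $\varphi_l\ge3a$. Lemma 3(a) gives
$$\Pr\big(t_l<\infty,\ \ t_l-t_{l-1}+1\le N_0\big)\le1/10.$$

By Markov's inequality, with probability at least $4/5$ this event occurs for fewer than $\ell/2$ levels. In that case $t_\ell>\ell(N_0-1)/2$. Hence
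$$\mathsf N\ge c\,\ell N_0\ge\frac{c\,d^2\log K}{\log^3d},$$
which implies the first claim. ∎

### Proof of Theorem 3

By scaling, assume $L=1$. It suffices to treat $\rho=2$. Write $z=(t,w)$, where $t$ is one coordinate of $x$ and $w\in\mathbb R^{d-1}$. Fix $w^*$ with $\|w^*\|\le R$, put $r=\|w-w^*\|$, and define
$$\alpha(w)=\begin{cases}r/4-r^2/(128\epsilon),&r\le16\epsilon,\\2\epsilon,&r\ge16\epsilon.\end{cases}$$
Wherever the derivatives exist, $\|\nabla\alpha\|\le\frac14$, $r\|\nabla\alpha\|\le\alpha$ and $\alpha\|\nabla^2\alpha\|\le\frac1{16}$. Set
$$f(t,w)=\begin{cases}-t^2/2,&t\ge\alpha,\\ \alpha^2/2-\alpha t,&|t|\le\alpha,\\ t^2/2+\alpha^2,&t\le-\alpha.\end{cases}$$

This function is continuously differentiable, with
$$\partial_tf=-\kappa,\qquad\nabla_wf=\lambda\nabla\alpha,\qquad\text{where}\quad\kappa=\max\{|t|,\alpha\},\quad\lambda=\min\{(\alpha-t)_+,2\alpha\}.$$
On the line $w=w^*$ we have $\nabla_wf=0$. Off that line the gradient is locally Lipschitz. In the three regions, the Hessian norm is almost everywhere at most $1$, $\frac14+\frac3{16}$ and $\max\{1,\frac14\}$, respectively. By continuity of the gradient, $f$ is $1$-smooth.

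Let $z^*=(0,w^*)$, so that $F(z^*)=0$. Since $\alpha\le\kappa$ and $\lambda\le\kappa-t$,
$$\langle F(z),z-z^*\rangle\ge-t\kappa-\lambda r\|\nabla\alpha\|\ge-t\kappa-\lambda\alpha\ge-\kappa^2\ge-\|F(z)\|^2.$$
Thus $f\in\mathcal F(1,R,2)$.

Outside the cylinder $\{\|w-w^*\|\le16\epsilon\}$, the function does not depend on $w^*$, and $\|F\|\ge2\epsilon$. Choose $w^*$ uniformly from a maximal $33\epsilon$-separated subset of the radius-$R$ ball in $\mathbb R^{d-1}$. By a volume comparison, this subset has $P\ge(R/(33\epsilon))^{d-1}$ points. The corresponding cylinders are disjoint.

Fix the seed. Until the algorithm enters the correct cylinder, its $N$ queries and its output follow a sequence that does not depend on $w^*$. This sequence meets at most $N+1$ cylinders. The success probability is therefore at most $(N+1)/P$, which gives $N\ge P/2-1$. ∎
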